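# The Accuracy of Local Sensitivity without Relaxing Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) and bootstrap differential privacy (BDP) scale their noise to the sensitivity of a query at the observed dataset. This makes them accurate, and it also permits reconstruction attacks. The known differentially private substitutes, such as smooth sensitivity, pay for the worst dataset within distance about $1/\epsilon$, which can cost far more. We show that this payment is unnecessary when records are independent.

For every real statistic and every product distribution, we construct an $\epsilon$-differentially private mechanism whose mean absolute error is within an absolute constant factor of that of the IDP or BDP Laplace mechanism. The same is true of root mean squared error. Privacy holds on all datasets. A converse shows that local sensitivity characterizes the optimal error of pure differential privacy for every statistic. We also give an $(\epsilon,\delta)$-private curator for $T$ adaptive queries whose noise is $\sqrt T$ times their typical local sensitivity, up to logarithmic factors when $\epsilon$ and the failure probability are fixed.

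The distribution need not be known exactly, and for dense contingency tables or smooth densities it need not be known at all. The main tool is a weighted form of Plünnecke's inequality from additive combinatorics. The mechanisms are not computationally efficient.

## 1 Introduction

An agency that publishes a ratio or a regression coefficient faces an awkward fact. On the data it holds, one person usually moves the answer very little. On some other dataset, one person would move it a great deal. The basic mechanisms of differential privacy [8] add noise for the second case, and practitioners have repeatedly proposed adding noise for the first. Examples are IDP [21], BDP [15] and the method used for the Opportunity Atlas [5]. Critics of differential privacy at the Census Bureau have pointed to this approach as a possible alternative [11].

Protivash, Durrell, Ding, Zhang and Kifer [18] showed what it costs. The amount of noise itself reveals information. At arbitrarily small nominal privacy loss, an attacker can recover the whole dataset under IDP and the set of distinct records under BDP. Their paper ends by asking whether definitions that condition on the observed data can balance privacy and utility.

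Their attacks address the privacy side of that question. The utility side is the reason these definitions exist: *how much accuracy do they gain over differential privacy?* The gain appears to be large. Smooth sensitivity [14], propose-test-release [7], inverse sensitivity [1] and the best current black-box wrappers [13] all have guarantees governed by what about $1/\epsilon$ or more records can do together. This can exceed the local sensitivity by a factor polynomial in the number of records, on almost every dataset.

We show that, for a real statistic of independent records, the gain is at most a constant factor. Our contributions are as follows.

- **Local sensitivity is attainable.** For every statistic $f$, product distribution and $p\ge1$, there is an $\epsilon$-differentially private mechanism $M$ with
$$\|M(D)-f(D)\|_p\le Cp^2\,\|L(D)\|_p/\epsilon .$$
Here $L$ may be the local, bootstrap or leave-one-out sensitivity. The constant is absolute. There is no dependence on the number of records, their domain or the range of $f$ (Theorem 2).
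- **Local sensitivity determines the optimal error.** Up to constants, the best error of any $\epsilon$-differentially private mechanism equals that of the IDP Laplace mechanism applied to the best surrogate for $f$ (Theorem 3).
- **Adaptive queries can be answered.** One differentially private curator reproduces every Gaussian interaction whose privacy loss, measured only at the actual dataset, is usually small (Theorem 5). Its noise grows as $\sqrt T$ up to logarithms, whereas the composition rule of IDP gives $T$.
- **The distribution can be misspecified or unknown.** One mechanism serves a whole neighborhood of distributions, including dependent ones, and a suitable model can often be learned from the same data (Theorem 6). The size of the neighborhood in Theorem 2 is optimal up to a constant (Proposition 7).

Distributional assumptions are used only for accuracy. These are results about what is possible: the constants are large and the algorithms take exponential time.

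Section 2 fixes notation. Section 3 treats a single statistic and Section 4 treats adaptive queries. Section 5 studies the assumptions on the data. Sections 6 and 7 contain related work and conclusions. Proofs are in the appendices.

## 2 Background and Notation

A dataset is an element of $\Omega=X^n$, where $X$ is a finite set of any size. The actual dataset is $D_{\rm act}$. We write $\operatorname{dist}$ for Hamming distance, with $\operatorname{dist}(D,\emptyset)=\infty$, and $D\sim D'$ for datasets at distance one.

For $A\subseteq\Omega$, let $N(A)$ be the set of datasets within distance one of $A$, and let $\partial A=N(A)\setminus A$. For a function $v$, let $v^+(D)$ be its maximum on $N(\{D\})$. A function $w\ge0$ is *$\alpha$-smooth* if $w(D)\le e^\alpha w(D')$ whenever $D\sim D'$. Such a function is either positive everywhere or zero everywhere. The letters $C$ and $c$ denote positive absolute constants.

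### 2.1 Differential Privacy

**Definition 1 ([8, 9]).** A mechanism $M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$. It is $\epsilon$-DP if $\delta=0$.

We assume $0<\epsilon\le1$ throughout, and $0<\delta\le1/2$ wherever $\delta$ appears below.

### 2.2 Sensitivity

The *local sensitivity* [14] of $f$ is $LS_f(D)=\max_{D'\sim D}|f(D)-f(D')|$. Our first results need less than a bound on this quantity.

**Definition 2.** A function $L$ is a *sensitivity bound* for $f$ if there are functions $f_1,\dots,f_n$, with $f_i$ not depending on record $i$, such that $|f(D)-f_i(D)|\le L(D)$ for all $D$ and $i$. For vector-valued $f$ we use the Euclidean norm.

There are three main examples.

- Local sensitivity: let $f_i$ overwrite record $i$ with a fixed value.
- Bootstrap sensitivity [15], which is the largest change in $f$ between neighbors built from the records of $D$: for $n\ge2$, let $f_i$ overwrite record $i$ with a copy of another record.
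- Leave-one-out sensitivity: let $f_i$ recompute the statistic without record $i$.

Every sensitivity bound satisfies
$$|f(D)-f(D')|\le L(D)+L(D')\qquad(D\sim D').\tag{1}$$

The preferred mechanisms of IDP and BDP release $f(D)+\mathrm{Laplace}(L(D)/\epsilon)$, using the first and second examples respectively.

### 2.3 Models of the Data

A *model* is a product distribution $Q=Q_1\times\dots\times Q_n$ on $\Omega$.

**Definition 3.** A distribution $\mu$ is *$\rho$-near* $Q$ if $\mu=wQ$ for a $\rho$-smooth function $w$.

For example, $P^n$ is $\rho$-near $P_0^n$ whenever $e^{-\rho/2}P_0\le P\le e^{\rho/2}P_0$. These two distributions can be almost mutually singular. Records may also be dependent under $\mu$.

The norm $\|\cdot\|_p$ is taken over $D\sim\mu$ and the coins of the mechanism. Thus the IDP and BDP mechanisms have mean absolute error $\|L\|_1/\epsilon$ and root mean squared error $\sqrt2\|L\|_2/\epsilon$.

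## 3 Matching the Accuracy of Individual Differential Privacy

We first explain the obstacle (Section 3.1). We then handle queries with yes/no answers (Section 3.2) and use them to release any statistic (Section 3.3). Section 3.4 gives the converse and an extension to vectors.

### 3.1 The Obstacle

Differential privacy ties the output at $D$ to the outputs at all datasets within distance about $1/\epsilon$. In high dimension, a very rare set can be that close to everything.

**Example 1.** Let the data be $n=2m$ uniform bits, with $m+1$ a power of two. Let $A$ be the set of datasets whose two halves are both Hamming codewords, and let $f$ be the fraction of ones plus $\mathbf 1_A$. The set $N(A)$ has probability at most $(n+1)/(m+1)^2\le4/n$, so $\mathbb E\,LS_f\le5/n$. However, every dataset is within distance two of $A$. Two records can therefore always change $f$ by almost 1, and the smooth sensitivity is of constant order everywhere.

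Here one can repair $f$ by dropping the indicator. We show that a comparable repair exists for every $f$.

### 3.2 Smoothing a Yes/No Query

**Lemma 1.** *Let $Q$ be a model, $\rho>0$ and $A\subseteq\Omega$. There are a $4\rho$-smooth function $a:\Omega\to[0,1]$ and a function $r:\Omega\to[0,2]$ with $|a-\mathbf 1_A|\le r$ that satisfy the following. For every $\mu$ that is $\rho$-near $Q$ and every $v\ge0$,*
$$e^\rho\,\mathbb E_\mu[v\,r]\le\mathbb E_\mu\big[v^+(r+\mathbf 1_{\partial A})\big].\tag{2}$$
*In particular, taking $v=1$ gives $\mathbb E_\mu|a-\mathbf 1_A|\le\mu(\partial A)/\rho$.*

To see the idea, identify $\Omega$ with an abelian group. Then $N(A)$ is a sumset $A+B$. Plünnecke's inequality [17], in the form proved by Petridis [16], says that if $|A+B|\le K|A|$, then some nonempty $Y\subseteq A$ has $|Y+jB|\le K^j|Y|$ for all $j$. So control of one changed record gives control of $j$ changed records, once part of $A$ is discarded.

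We choose a canonical $Y$ and set $a=e^{-4\rho\operatorname{dist}(\cdot,Y)}$. We then show that the growth bound for this $Y$ holds locally, inside every region of $\Omega$. The local bound is what gives higher moments and tolerance to a wrong model.

### 3.3 Releasing a Single Statistic

A real statistic is an integral of threshold queries. Algorithm 1 smooths each one and adds noise in proportion to the remaining uncertainty. Its integrals are finite sums, because $\Omega$ is finite.

> **Algorithm 1: Releasing $f$, given a sensitivity bound $L$, a model $Q$ and $p\ge1$.**
>
> 1. Set $\rho=\epsilon/(64p)$ and $I=[\min f,\max f]$.
> 2. For $t\in I$, apply Lemma 1 to $A_t=\{f-L>t\}$ and $A'_t=\{f+L<t\}$ to obtain $a_t$ and $a'_t$.
> 3. Set $\pi_t=a_t/(a_t+a'_t)$, or $\pi_t=1/2$ if both functions vanish.
> 4. Set $h=\min f+\int_I\pi_t\,dt$ and $R=\int_I\min(\pi_t,1-\pi_t)\,dt$.
> 5. Output $h(D_{\rm act})+R(D_{\rm act})Z$, where $Z$ has density $\frac{p+1}2(1+|z|)^{-p-2}$.

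**Theorem 2.** *Let $f:\Omega\to\mathbb R$ have sensitivity bound $L$. Algorithm 1 is an $\epsilon$-DP mechanism $M$. For every $\mu$ that is $\epsilon/(64p)$-near $Q$,*
$$\|M(D)-f(D)\|_p\le Cp^2\,\|L\|_p/\epsilon .$$

Global sensitivity is the maximum of the local sensitivity. The theorem replaces that maximum, in the usual error bound for the Laplace mechanism, by a mean. In Example 1 it gives mean absolute error $O(1/(\epsilon n))$.

The attack of [18] detects the point where the noise scale jumps. Algorithm 1 has no such point, because $R$ is smooth. It matches the error of IDP on average while distributing that error differently among datasets.

### 3.4 Optimality and Vector-Valued Statistics

Let $\mathrm{opt}_p(f)$ be the infimum of $\|M(D)-f(D)\|_p$ over all $\epsilon$-DP mechanisms. Define
$$\mathcal K_p(f)=\inf_{g:\Omega\to\mathbb R}\Big(\|f-g\|_p+\|LS_g\|_p/\epsilon\Big).$$
Up to factors depending on $p$, this is the error of a curator who replaces $f$ by the best surrogate $g$ and then uses the IDP mechanism.

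**Theorem 3.** *If $\mu$ is $\epsilon/(64p)$-near some model, then for every $f:\Omega\to\mathbb R$,*
$$\tfrac13\,\mathcal K_p(f)\le\mathrm{opt}_p(f)\le Cp^2\,\mathcal K_p(f).$$

A random rotation extends Theorem 2 to vectors.

**Corollary 4.** *Let $f:\Omega\to\mathbb R^d$ have sensitivity bound $L$, and let $Q$ be a model. Put $\epsilon'=\epsilon/d$ for $\epsilon$-DP, or $\epsilon'=\epsilon/\sqrt{8d\ln(1/\delta)}$ for $(\epsilon,\delta)$-DP. There is a mechanism with the stated privacy whose root mean squared Euclidean error is at most $C\sqrt{\ln(2n)}\,\|L\|_2/\epsilon'$, for every $\mu$ that is $\epsilon'/128$-near $Q$.*

The second case is the error of the Gaussian mechanism with $\|L\|_2$ in place of global sensitivity, up to a factor $O(\sqrt{\ln(2n)})$.

## 4 Answering Adaptive Queries

IDP is meant to support interactive query systems. Repeating Algorithm 1 does not give such a system with an accuracy guarantee. The answers change the conditional distribution of the data, and an analyst can steer it away from every model. We need a different construction.

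In the *ideal interaction*, an analyst adaptively chooses functions $f_1,\dots,f_T:\Omega\to\mathbb R$ and receives $f_t(D)+\xi_t$. The $\xi_t$ are independent standard Gaussians, and the analyst sets the effective noise level by scaling $f_t$. In the spirit of IDP, we measure privacy loss only at the actual dataset:
$$\mathrm{loss}=\max_{D'\sim D}\Big(\sum_{t=1}^T(f_t(D)-f_t(D'))^2\Big)^{1/2}.$$
Queries with zero local sensitivity cost nothing, however large their scale. The ideal interaction is not differentially private.

Fix $\eta\in(0,1]$ and put $\Gamma=n|X|$. The curator uses the parameters
$$k=\Big\lceil\frac{32}\epsilon\ln\frac{2(T+1)}\delta\Big\rceil,\qquad \kappa=\frac{\epsilon}{\sqrt{128\ln(2/\delta)\,(2+k\ln\Gamma)}} .$$
Its guarantee involves
$$\zeta=\sqrt{2\ln(2\Gamma k/\eta)},\qquad s=\frac{\eta\kappa}{k\zeta}.$$

The curator keeps a set of *live* datasets, which depends only on the queries. When two nearby live datasets have disagreed too much, their probabilities under the model cancel against each other.

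> **Algorithm 2: An interactive curator with model $Q$.**
>
> Give each dataset $D$ capacity $Q(D)$. A dataset is live while its capacity is positive. Draw $Z_0\sim\mathrm{Laplace}(4/\epsilon)$. On receiving $f_t$:
>
> 1. Go through all pairs $D,D'$ in a fixed order. If $\operatorname{dist}(D,D')\le2k$ and $\sum_{j\le t}(f_j(D)-f_j(D'))^2>\kappa^2$, subtract the smaller of their capacities from both.
> 2. Let $d_t$ be the distance from $D_{\rm act}$ to the live set, capped at $k$. Draw $Z_t\sim\mathrm{Laplace}(8/\epsilon)$. Halt if $d_t+Z_t\ge k/2+Z_0$.
> 3. If $D_{\rm act}$ is live, set $c_t=f_t(D_{\rm act})$. Otherwise let $c_t$ be the average of $f_t$ over the live datasets within distance $k$ of $D_{\rm act}$, or 0 if there are none.
> 4. Answer $c_t+\xi_t$.

**Theorem 5.** *Algorithm 2 is $(\epsilon,\delta)$-DP against every analyst.*

*Suppose also that $D\sim\mu$, where $\mu$ is $1/(10k)$-near $Q$, and that the analyst's coins are independent of $D$. Let $\beta$ be the probability that $\mathrm{loss}>s$ in the ideal interaction. Then Algorithm 2 gives exactly the ideal answers to all $T$ queries, except with probability at most $C(k\beta+\eta)+\delta$.*

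For instance, suppose the analyst attaches a guess $\Delta_t>0$ to each statistic and scales the statistic by $s/(\Delta_t\sqrt T)$. Suppose every guess bounds the corresponding local sensitivity at the actual dataset, except with total probability $\beta$. The answers then have Gaussian noise of standard deviation
$$\Delta_t\sqrt T/s=\widetilde O\big(\Delta_t\sqrt T/(\eta\,\epsilon^{5/2})\big).$$
Here $\widetilde O$ hides logarithms of $T,n,|X|,1/\epsilon,1/\delta$ and $1/\eta$. Dividing an IDP budget among the same queries gives noise of scale $\Delta_tT/\epsilon$ when the guesses are tight. For large $T$, the differentially private curator adds less noise.

## 5 How Much Must Be Known about the Data?

### 5.1 Learning the Model

Our mechanisms tolerate a multiplicative error in the distribution of each record, so a rough private estimate can serve as the model. They also tolerate dependence, so that estimate can be computed from the same data.

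Partition $X$ into cells $X_1,\dots,X_m$ and fix a distribution $\nu_j$ on each cell. For $\rho,\gamma\in(0,1)$, let $\tau=C\ln(2m/\gamma)/\rho^2$ with $C$ sufficiently large. Let $\mathcal P_{\rho,\gamma}$ be the set of distributions $P$ on $X$ such that every cell with $P(X_j)>0$ satisfies
$$nP(X_j)\ge\tau\qquad\text{and}\qquad e^{-\rho/8}\nu_j\le P(\cdot\mid X_j)\le e^{\rho/8}\nu_j .$$

**Theorem 6.** *Let $D\sim P^n$ for an unknown $P\in\mathcal P_{\rho,\gamma}$.*

*(a) Take $\rho=\epsilon/(128p)$. For every $f$ with sensitivity bound $L$, there is an $\epsilon$-DP mechanism $M$, not depending on $P$, such that*
$$\|(M(D)-f(D))\mathbf 1_E\|_p\le Cp^2\|L\|_p/\epsilon$$
*for an event $E$ of probability at least $1-\gamma$.*

*(b) Compute $k$ and $s$ from $\epsilon/2$, and take $\rho=1/(10k)$. There is an $(\epsilon,\delta)$-DP curator, not depending on $P$, that satisfies the conclusion of Theorem 5 with additional failure probability $\gamma$.*

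With singleton cells, this covers every contingency table whose nonzero expected counts are at least $\tau$. With small cubes as cells, it covers densities on $[0,1]^d$ whose logarithm has a given Lipschitz constant, discretized arbitrarily finely, once $n$ is large enough. The required $n$ does not depend on the statistic.

### 5.2 Can the Assumptions Be Dropped?

They cannot. Both counterexamples below are threshold counts, the queries used in the attack of [18].

**Proposition 7.** *Let $\epsilon$ be sufficiently small and $k=\lceil1/\epsilon\rceil$.*

*(a) Let $\sigma\ge0$, let $n$ be odd and sufficiently large, and let $f$ be majority. There is a distribution $\sigma$-near the uniform distribution on $\{0,1\}^n$ under which every $\epsilon$-DP mechanism has mean absolute error at least $c\,e^{\sigma(k-1)}\|LS_f\|_1/\epsilon$.*

*(b) Let $t=\lfloor k^2/(6\ln k)\rfloor$ and $n\ge2t+2k$. Let $f$ indicate that more than $t+k$ of the $n$ bits are ones. For independent bits of mean $t/n$, and also of mean $(t+2k)/n$, we have $\|LS_f\|_1\le\epsilon^2$. Yet every $\epsilon$-DP mechanism has mean absolute error at least $c$ under one of these two distributions.*

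By (a), the nearness radius in Theorem 2 cannot be of larger order than $\epsilon$. By (b), expected counts of order $1/\epsilon^2$ are necessary in Theorem 6(a), up to logarithms.

## 6 Related Work

Nissim, Raskhodnikova and Smith [14] introduced local sensitivity, observed that calibrating noise to it is unsafe, and proposed smooth sensitivity. The last step of Algorithm 1 is their method of adding heavy-tailed noise at a smooth scale. Our contribution there is the construction of $h$ and $R$.

Propose-test-release [7] and inverse sensitivity [1] also adapt to the dataset. The closest recent work is by Linder, Raskhodnikova, Smith and Steinke [13]. For a black-box function with finite range $\mathcal Y$, their error is the largest change caused by deleting $O(\epsilon^{-1}\log|\mathcal Y|)$ records. These guarantees hold dataset by dataset and need no model. Ours hold on average and involve only one changed record.

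Rubinstein and Aldà [20] calibrate noise to sensitivity sampled from a known distribution, and Dixit et al. [6] test privacy over product distributions. Both obtain relaxed privacy guarantees. Bun et al. [4] and Blanc, Pires and Pitassi [2] convert other notions of stability and privacy into differential privacy using polynomially more samples. Our mechanisms use the original dataset and approximate the statistic on it.

The loss in Section 4 is a form of per-instance privacy [22], which Redberg and Wang [19] show how to publish. The individual filters of Feldman and Zrnic [10] charge each person for the worst case over the other records. Theorem 5 measures the loss at the actual values of the other records.

The closure under unions in the proof of Lemma 1 is Petridis's argument [16]. Extending a mechanism by exponential decay in distance appears in [3]. Removing a maximal matching of violating pairs is used in local Lipschitz filters [12]. Step 2 of Algorithm 2 is the sparse vector technique [9].

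## 7 Conclusion

IDP and BDP give up protection against reconstruction in order to add noise at the scale of the observed sensitivity. For a real statistic of independent records with a roughly known distribution, differential privacy attains the same error up to a constant. For long sequences of adaptive queries it can do better. It remains open to find efficient versions for natural classes of statistics, to remove the logarithm in Corollary 4, and to obtain the optimal dependence on $\epsilon$ in Theorem 5.

## Appendix A: Proofs from Section 3

### Proof of Lemma 1

Put $K=e^{2\rho}$. Given $Y\subseteq A$, write $S_0=A\setminus Y$ and $S_j=\{D:\operatorname{dist}(D,Y)=j\}$ for $j\ge1$. We first find $Y$ such that, for every $W\subseteq\Omega$,
$$Q(W\cap S_{j+1})\le K\,Q(N(W)\cap S_j)\qquad(j\ge1),\tag{3}$$
$$K\,Q(W\cap S_0)\le Q\big(N(W)\cap(N(A)\setminus N(Y))\big).\tag{4}$$

**Step 1: the uniform model.** Let $Q$ be uniform on $\mathbb Z_q^n$. Call a set $Y$ *thick* if
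$$Q(N(Y)\setminus N(Z))\le K\,Q(Y\setminus Z)\qquad\text{for every set }Z.$$
The empty set is thick, and translates of thick sets are thick. Unions of thick sets are thick too, since
$$\begin{aligned}Q(N(Y_1\cup Y_2)\setminus N(Z))&=Q(N(Y_1)\setminus N(Z))+Q(N(Y_2)\setminus N(Z\cup Y_1))\\&\le K\,Q(Y_1\setminus Z)+K\,Q(Y_2\setminus(Z\cup Y_1))\\&=K\,Q((Y_1\cup Y_2)\setminus Z).\end{aligned}$$

Let $Y$ be the union of all thick subsets of $A$. The $j$-fold neighborhood $N^j(Y)$ is a union of translates of $Y$, so it is thick. Apply its thickness with $Z=N^j(Y)\setminus(N(W)\cap S_j)$. A point of $W\cap S_{j+1}$ lies in $N^{j+1}(Y)$, and all its neighbors in $N^j(Y)$ lie in $N(W)\cap S_j$. It is therefore outside $N(Z)$. This gives (3).

For (4), let $Y'$ minimize $\Phi(Z)=Q(N(Z))-KQ(Z)$ over $Z\subseteq A$. For any $Z$, the inequality $\Phi(Y')\le\Phi(Y'\cap Z)$ gives
$$Q(N(Y')\setminus N(Z))\le Q(N(Y'))-Q(N(Y'\cap Z))\le K\,Q(Y'\setminus Z).$$
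So $Y'$ is thick and $Y'\subseteq Y$. Thickness of $Y$ with $Z=Y'$ gives $\Phi(Y)\le\Phi(Y')$, so $Y$ is also a minimizer. For $U=W\cap S_0$, the inequality $\Phi(Y\cup U)\ge\Phi(Y)$ reads $KQ(U)\le Q(N(U)\setminus N(Y))$. This implies (4).

**Step 2: any model.** Suppose the probabilities of all the $Q_i$ are positive multiples of $1/q$. Then $Q$ is the image of the uniform distribution under a coordinatewise surjection $\phi:\mathbb Z_q^n\to\Omega$. Moreover $\phi^{-1}(N(W))=N(\phi^{-1}(W))$ for every $W$.

The largest thick subset of $\phi^{-1}(A)$ is invariant under all coordinatewise permutations that preserve $\phi$. These act transitively on each fiber, so that subset equals $\phi^{-1}(Y)$ for some $Y\subseteq A$. Step 1 now gives (3) and (4) for $Y$.

An arbitrary model is a limit of such models. Pass to a subsequence on which $Y$ is constant and take limits in (3) and (4).

**Step 3: weights.** Define
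$$a=e^{-4\rho\operatorname{dist}(\cdot,Y)},\qquad r=\sum_{j\ge0}e^{-4\rho j}\mathbf 1_{S_j}.$$
Then $a$ is $4\rho$-smooth and $|a-\mathbf 1_A|\le r\le2$.

Let $\mu=wQ$. Apply (3) and (4) to $W=\{wv>u\}$ and integrate over $u>0$. We have $N(W)=\{(wv)^+>u\}$ and $(wv)^+\le e^\rho wv^+$. Also $\mathbf 1_{N(A)\setminus N(Y)}=\mathbf 1_{\partial A}+\mathbf 1_{S_0}-\mathbf 1_{S_1}$. Hence
$$e^{-3\rho}\,\mathbb E_\mu[v\mathbf 1_{S_{j+1}}]\le\mathbb E_\mu[v^+\mathbf 1_{S_j}]\qquad(j\ge1),$$
$$e^\rho\,\mathbb E_\mu[v\mathbf 1_{S_0}]+\mathbb E_\mu[v^+\mathbf 1_{S_1}]\le\mathbb E_\mu[v^+(\mathbf 1_{\partial A}+\mathbf 1_{S_0})].$$
Multiply the first inequality by $e^{-4\rho j}$, sum over $j\ge1$, and add the second. Since $e^{-3\rho}v\le v^+$, this gives (2). ∎

### Proof of Theorem 2

**Privacy.** Put $\alpha=8\rho$. Both $\pi_t$ and $1-\pi_t$ are $\alpha$-smooth. So $R$ is $\alpha$-smooth, and $|h(D)-h(D')|\le(e^\alpha-1)R(D)$ for $D\sim D'$. If $R$ vanishes, the output is constant. Otherwise its density at $y$ is
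$$\frac{p+1}2\cdot\frac{R(D)^{p+1}}{(R(D)+|y-h(D)|)^{p+2}}.$$
For neighbors,
$$R(D')+|y-h(D')|\le(2e^\alpha-1)\big(R(D)+|y-h(D)|\big),$$
and $2e^\alpha-1\le e^{2\alpha}$. The ratio of the densities is therefore at most $e^{(3p+5)\alpha}\le e^{64p\rho}=e^\epsilon$.

**Accuracy.** Put $\theta_t=|\pi_t-\mathbf 1[f>t]|$ and $\Theta=\int_I\theta_t\,dt$. Then $|h-f|\le\Theta$ and $R\le\Theta$. Since $\mathbb E|Z|^p=1$,
$$\|M(D)-f(D)\|_p\le2\|\Theta\|_p.\tag{5}$$

Let $x_t=\max(|f-t|-L,0)$. Let $\bar r_t\le4$ be the sum of the two functions $r$ that Lemma 1 gives for $A_t$ and $A'_t$. We claim that $\theta_t\le\bar r_t$ wherever $x_t>0$. On $A_t$,
$$\theta_t=\frac{a'_t}{a_t+a'_t}\le(1-a_t)+a'_t\le\bar r_t,$$
and if both functions vanish then $\theta_t=1/2\le\bar r_t$. The case of $A'_t$ is symmetric.

Take $v_t=x_t^{p-1}$, with $v_t=1$ if $p=1$. By (1), $v_t^+\le(x_t+2L)^{p-1}$, and both $\partial A_t$ and $\partial A'_t$ lie in $\{x_t=0\}$. Adding the two instances of (2) gives
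$$e^\rho\,\mathbb E[v_t\bar r_t]\le\mathbb E[v_t^+\bar r_t]+2\,\mathbb E\big[v_t^+\mathbf 1[x_t=0]\big].\tag{6}$$

Let $\ell=4pL/\rho$. Where $x_t>\ell$, we have $v_t^+\le e^{\rho/2}v_t$. So everywhere $v_t^+\le e^{\rho/2}v_t+z_t$, where
$$z_t=\big((x_t+2L)^{p-1}-x_t^{p-1}\big)\mathbf 1[x_t\le\ell].$$
Put $J=L(\ell+2L)^{p-1}\le e^{\rho/2}L\ell^{p-1}$. At a fixed dataset, $x_t$ vanishes on an interval of length $2L$ and grows with slope one on each side. Therefore
$$\int v_t^+\mathbf 1[x_t=0]\,dt\le2J,\qquad \int z_t\,dt\le2J+2\int_\ell^{\ell+2L}x^{p-1}dx\le6J.$$
Integrating (6) gives $(e^\rho-e^{\rho/2})\int_I\mathbb E[v_t\bar r_t]\,dt\le28\,\mathbb EJ$. Hence
$$\int_I\mathbb E[v_t\bar r_t]\,dt\le\frac{56}\rho\,\mathbb E[L\ell^{p-1}]=\frac{14}p\,\mathbb E\ell^p.\tag{7}$$

Finally, let $\Theta'=\int_I\theta_t\mathbf 1[x_t>0]\,dt$, so that $\Theta\le\Theta'+2L$. Because $0\le\theta_t\le1$, the next integral is smallest when $\theta_t$ is concentrated where $x_t$ is smallest:
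$$\int_Iv_t\theta_t\mathbf 1[x_t>0]\,dt\ge2\int_0^{\Theta'/2}x^{p-1}dx=\frac2p\Big(\frac{\Theta'}2\Big)^p.$$
With (7), this gives $\|\Theta'\|_p\le14\|\ell\|_p$. So $\|\Theta\|_p\le58p\|L\|_p/\rho$, and (5) finishes the proof. ∎

### Proof of Theorem 3

For the upper bound, apply Theorem 2 to $g$ with $L=LS_g$ and use the triangle inequality.

For the lower bound, let $M$ be $\epsilon$-DP with finite error. Its output distributions have bounded density ratios, so $g(D)=\mathbb E\,M(D)$ is finite for every $D$. Let $\mathrm{err}(D)=\mathbb E|M(D)-f(D)|$. Then $|f-g|\le\mathrm{err}$.

For $D'\sim D$, let $\psi$ be the density of $M(D')$ with respect to $M(D)$. Then
$$|g(D')-g(D)|=\big|\mathbb E[(M(D)-f(D))(\psi(M(D))-1)]\big|\le2\epsilon\,\mathrm{err}(D).$$
So $\mathcal K_p(f)\le3\|\mathrm{err}\|_p\le3\|M(D)-f(D)\|_p$. ∎

### Proof of Corollary 4

Draw a uniformly random orthonormal basis $u_1,\dots,u_d$, independently of the data. The statistic $\langle u_j,f\rangle$ has sensitivity bound $L_j=\max_i|\langle u_j,f-f_i\rangle|$. A coordinate of a random unit vector is sub-Gaussian with variance parameter $O(1/d)$. So at every dataset, $\mathbb E_uL_j^2\le CL^2\ln(2n)/d$.

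Release each coordinate by Theorem 2 with $p=2$ and parameter $\epsilon'$, and sum the squared errors. The composition is $d\epsilon'$-DP. By [9, Theorem 3.20], it is also $\big(\epsilon'\sqrt{2d\ln(1/\delta)}+d\epsilon'(e^{\epsilon'}-1),\delta\big)$-DP. These give the two privacy claims. ∎

## Appendix B: Proofs from Section 4

We use the following standard fact. If each $b_t$ is determined before the standard Gaussian $\xi_t$ is drawn, then
$$\Pr\Big[\sum b_t\xi_t>x\ \text{ and }\ \sum b_t^2\le V\Big]\le e^{-x^2/(2V)}.\tag{8}$$
This is Markov's inequality for $\exp(\theta\sum b_t\xi_t-\frac{\theta^2}2\sum b_t^2)$, which has mean one, at $\theta=x/V$.

**Lemma 8.** *Let $\mu=wQ$, where $w$ is $1/(10k)$-smooth. Let $m(D,D')\ge0$ be symmetric and supported on pairs at distance at most $2k$, with $\sum_{D'}m(D,D')\le Q(D)$ for all $D$. Then for every $A\subseteq\Omega$,*
$$\sum_{D\in A,\ D'\notin A}m(D,D')\,w(D)\le10ek\,\mu(\partial A).$$

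*Proof.* Take $a$ from Lemma 1 with $\rho=1/(10k)$. The function $wa$ is $5\rho$-smooth. So on the support of $m$,
$$w(D)(1-a(D))+w(D')a(D')\ge w(D)/e.$$
Multiply by $m(D,D')$ and sum over $D\in A$ and $D'\notin A$. The left side sums to at most $\mathbb E_\mu|a-\mathbf 1_A|\le10k\,\mu(\partial A)$. ∎

### Proof of Theorem 5

Both claims are preserved by averaging over the analyst's coins, so we take the analyst to be deterministic. The queries and the live sets are then functions of the earlier answers. "Live in round $t$" means live after Step 1 of that round.

Except with probability $(T+1)e^{-\epsilon k/32}\le\delta/2$, all of $|Z_0|,\dots,|Z_T|$ are below $k/4$. In that case the curator halts if $d_t=k$ and continues if $d_t=0$.

**Privacy.** Fix $D\sim D'$. Consider a transcript whose last answered round is $t^*$, and suppose $d_{t^*}(D)<k$. Then some dataset $D^*$, live in round $t^*$, is within distance $k$ of both $D$ and $D'$.

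Let $B$ be the ball of radius $k$ around $D$, so $|B|\le\Gamma^k$. Let $n_t$ be the number of members of $B$ that are live in round $t$; it is nonincreasing in $t$. For $x\in B$ live in round 1, let $t(x)$ be the last round up to $t^*$ in which $x$ is live. Since $\operatorname{dist}(x,D^*)\le2k$, Step 1 ensures
$$\sum_{t\le t(x)}(f_t(x)-f_t(D^*))^2\le\kappa^2.$$

The rounds in which $D$ is live therefore contribute at most $\kappa^2$ to $\sum_{t\le t^*}(c_t(D)-f_t(D^*))^2$. By convexity, the other rounds contribute at most
$$\sum_{t\le t^*}\frac1{n_t}\sum_{x\in B\text{ live in round }t}(f_t(x)-f_t(D^*))^2\le\sum_x\frac{\kappa^2}{n_{t(x)}}\le\kappa^2(1+k\ln\Gamma).$$
For the last inequality, list the $x$ in decreasing order of $t(x)$. The $j$-th one has $n_{t(x)}\ge j$, so the sum is at most harmonic.

The same bounds hold for $D'$. With $b_t=c_t(D)-c_t(D')$, we obtain
$$\sum_{t\le t^*}b_t^2\le4\kappa^2(2+k\ln\Gamma)=\frac{\epsilon^2}{32\ln(2/\delta)}=:V.$$

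The density of a transcript is a product of two factors. The first is the probability that Step 2 stops where it does, for the fixed sequence of functions $d_t$ that the transcript determines. These functions have global sensitivity at most one. Step 2 is the AboveThreshold algorithm, which is $(\epsilon/2)$-DP for such queries at these noise scales [9, Theorem 3.23]. So this factor changes by at most $e^{\epsilon/2}$ between $D$ and $D'$.

The second factor is the product of the Gaussian densities. Its log ratio is $\sum_{t\le t^*}(b_t\xi_t+b_t^2/2)$. On input $D$, we have $\sum_{t\le t^*}b_t^2\le V$ except with probability $\delta/2$. By (8), the log ratio then exceeds $\epsilon/4+V/2\le\epsilon/2$ with further probability at most $\delta/2$. So the total log ratio is at most $\epsilon$ with probability at least $1-\delta$, which implies $(\epsilon,\delta)$-DP.

**Accuracy.** Run the real and ideal interactions with the same $\xi_t$. Apart from the event of probability $\delta/2$ above, they agree unless $D$ dies when Step 1 is run on the ideal queries. We bound the probability that it dies.

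For $y\in\mathbb R^T$, let $F_y(D)\in\mathbb R^T$ list the values at $D$ of the queries asked when the answers are $y$. The ideal transcript has density
$$p_y(D)=(2\pi)^{-T/2}\exp\big(-|y-F_y(D)|^2/2\big).$$
Let $m_y(D,D')$ be the total amount that Step 1 subtracts for the pair $D,D'$. It satisfies the hypotheses of Lemma 8. It is supported on pairs with $|F_y(D)-F_y(D')|>\kappa$, and $\sum_{D'}m_y(D,D')=Q(D)$ if $D$ dies.

Put $\lambda=s\zeta+s^2/2\le\eta/k$. Call $D$ *regular* for $y$ if every $D'\sim D$ satisfies
$$|F_y(D)-F_y(D')|\le s\qquad\text{and}\qquad p_y(D')\ge e^{-\lambda}p_y(D).$$
By (8) and a union bound over neighbors, $D$ is irregular for its ideal transcript with probability at most $\beta+\Gamma e^{-\zeta^2/2}\le\beta+\eta/k$.

Now draw a standard Gaussian vector $G\in\mathbb R^T$ and an independent uniform $U\in[0,2)$. Color $D$ red if $\lfloor\langle G,F_y(D)\rangle/\kappa+U\rfloor$ is even, and blue otherwise. For fixed $y$, this coloring has two properties.

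1. If $m_y(D,D')>0$, then $D$ is red and $D'$ is blue with probability at least $1/7$. Indeed, $\Delta=\langle G,F_y(D)-F_y(D')\rangle/\kappa$ is a centered Gaussian with variance above one. Given $G$, the probability is half the distance from $\Delta$ to $2\mathbb Z$. This is at least $(1-\cos\pi\Delta)/(2\pi)$, and $\mathbb E\cos\pi\Delta\le e^{-\pi^2/2}$.
2. If $D$ is regular, it has a neighbor of the other color with probability at most
$$\frac2\kappa\,\mathbb E\max_{D'\sim D}|\langle G,F_y(D)-F_y(D')\rangle|\le\frac{2s\zeta}\kappa=\frac{2\eta}k.$$

For $u>0$, let $A_{y,u}$ be the set of regular red datasets with $p_y(D)>u$. Write $\mu=wQ$. By property 1 and Lemma 8,
$$\begin{aligned}\Pr[D\text{ is regular and dies}]&\le\int\sum_{D\text{ regular}}\sum_{D'}m_y(D,D')\,w(D)\,p_y(D)\,dy\\&\le7\iint\mathbb E_{G,U}\sum_{D\in A_{y,u},\,D'\notin A_{y,u}}m_y(D,D')\,w(D)\,du\,dy\\&\le70ek\iint\mathbb E_{G,U}\,\mu(\partial A_{y,u})\,du\,dy.\end{aligned}$$

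Suppose $D\in\partial A_{y,u}$. It has a regular neighbor in $A_{y,u}$, so $u<e^\lambda p_y(D)$. If also $u<p_y(D)$, then $D$ is either irregular, or regular and blue with a red neighbor. By property 2,
$$\int_0^\infty\Pr_{G,U}[D\in\partial A_{y,u}]\,du\le p_y(D)\Big(e^\lambda-1+\mathbf 1[D\text{ irregular}]+\frac{2\eta}k\Big).$$
Averaging over $D\sim\mu$ and integrating over $y$ bounds the last double integral by $\beta+5\eta/k$. The total failure probability is at most
$$\delta/2+\beta+\eta/k+70e(k\beta+5\eta).\qquad∎$$

## Appendix C: Proofs from Section 5

### Proof of Theorem 6

Add independent integer noise to each cell count, taking the value $i$ with probability proportional to $e^{-\rho|i|/4}$. The vector $z$ of noisy counts is $(\rho/2)$-DP. Replace the entries below $\tau/2$ by zero, normalize, and spread the mass of cell $j$ according to $\nu_j$. Call the result $P_z$, choosing it arbitrarily if all entries are zero.

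Run Algorithm 1 or Algorithm 2 with model $P_z^n$ and parameter $\epsilon/2$. Privacy follows by composition.

By Chernoff and geometric tail bounds, the following hold with probability at least $1-\gamma$. Every count is within $\rho nP(X_j)/64$ of its mean, and every noise term has magnitude at most $\rho\tau/64$. In that case exactly the cells with $P(X_j)=0$ are set to zero, and every other noisy count is within a factor $e^{\rho/16}$ of $nP(X_j)$. It follows that
$$e^{-\rho/4}P_z\le P\le e^{\rho/4}P_z.$$
Let $E$ be the event that $z$ satisfies this last condition.

For such $z$, the conditional distribution of $D$ is $wP_z^n$, where
$$w(D)\propto\Pr[z\mid D]\prod_i\frac{P(D_i)}{P_z(D_i)}$$
and $0/0$ is read as 1. The first factor and the product are each $(\rho/2)$-smooth. So Theorem 2 or Theorem 5 applies conditionally on $z$. Now average over these $z$. The conditional means of $L^p$ contribute at most $\mathbb EL^p$, and the conditional probabilities that $\mathrm{loss}>s$ contribute at most $\beta$. ∎

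### Proof of Proposition 7

Say that $M$ *errs* on $D$ if $|M(D)-f(D)|\ge1/2$. Suppose $f(D)=1$, $f(D')=0$ and $\operatorname{dist}(D,D')\le4k$. Every output that is correct for $D$ is an error for $D'$. Since $4k\epsilon\le6$, group privacy gives
$$\Pr[M\text{ errs on }D]+\Pr[M\text{ errs on }D']\ge e^{-6}.\tag{9}$$

(a) Let $j(D)$ be the number of changes needed to flip the majority, so $LS_f=\mathbf 1[j=1]$. Take $\mu(D)\propto e^{\sigma\min(j(D),k)}$, which is $\sigma$-near uniform.

Fix $i$ with $k\le i<2k$. The set $\{j=i\}$ consists of two layers of the cube of equal probability. Their uniform distributions can be coupled at distance $2i-1$ by flipping randomly chosen ones. By (9), $M$ errs with conditional probability at least $e^{-6}/2$ on this set. As $n\to\infty$, the ratio $\mu(j=i)/\mu(j=1)$ tends to $e^{\sigma(k-1)}$. Summing over the $k$ values of $i$ proves the claim.

(b) By Bernstein's inequality, under either distribution the count deviates from its mean by at least $k-1$ in a given direction with probability at most
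$$\exp\Big(-\frac{(k-1)^2}{2t+5k}\Big)=k^{-3+o(1)}\le\epsilon^2.$$
Unless it deviates this far toward the threshold, $LS_f=0$, and $f$ equals 0 under the first distribution and 1 under the second.

The monotone coupling of the two distributions has expected distance $2k$. So with probability at least $1/2-2\epsilon^2$, the coupled datasets are within distance $4k$ and have different values of $f$. By (9), the two mean absolute errors sum to at least $\frac12e^{-6}(1/2-2\epsilon^2)$. ∎
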